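# Nonlinear Pricing with Unknown Demand: Bidding versus Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist with constant marginal cost sells a divisible good to $n$ buyers. Their demand curves are drawn independently from an unknown distribution, and are restricted only to be downward-sloping, with bounded quantities and marginal values. Relative to the best deterministic tariff for this distribution, the smallest worst-case loss per buyer attainable by an ex post mechanism has exact order $(\log n)^{3/4}/\sqrt n$. It is attained by offering each buyer an optimal tariff for the other buyers' bids, with slightly reduced markups. A seller who instead posts tariffs and learns from purchases has a worst-case loss of at least $\exp(-C\sqrt{\log n})$ for a constant $C$, so her profit converges more slowly than any power of $n$.

---

Sellers of electricity, data, and computing time usually post tariffs rather than single prices. A seller who does not know demand can learn it in two ways. She can vary the tariff and watch what customers buy, or she can ask customers to bid their demand curves. How much does the choice matter?

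Ilya Segal (2003) posed this question for buyers with unit demands. He showed how to price to each buyer using the others' bids, and compared the resulting rate of convergence with that of price experimentation. With unit demands and an arbitrary distribution of bounded values, both methods converge at a polynomial rate. Bidding loses order $n^{-1/2}$ per buyer, while posted prices can hold the loss to about $n^{-1/3}$ (Robert Kleinberg and Tom Leighton (2003)).

Segal proposed multi-unit demand as the first extension of his analysis. Without single crossing, a buyer's type is then a whole function. The unknown distribution lives on an infinite-dimensional space, and there is no formula for the optimal tariff.

This paper finds that the two methods perform very differently in this setting. Bidding remains almost as effective as it is for a single price: the best worst-case loss per buyer has exact order $(\log n)^{3/4}/\sqrt n$. Experimentation attains no polynomial rate. This remains true even if each customer also truthfully answers a survey question with polynomially many possible answers. Both results concern a constant marginal cost and bounded, downward-sloping demand curves, and take the best deterministic tariff as the benchmark.

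The mechanism is built from familiar parts. Splitting buyers at random is due to Andrew Goldberg et al. (2001), and was developed for general pricing problems by Maria-Florina Balcan et al. (2008). The latter paper also uses a proportional discount, an idea credited to Noam Nisan, to protect profit against small errors; see also Kristóf Madarász and Andrea Prat (2017). Applied to a finite grid of tariffs, these methods give a loss of order $n^{-1/4}$ in our model. The improvement comes from an economic observation. At a nearly optimal tariff, few buyers can be nearly indifferent to a much more profitable purchase, since otherwise a discount would beat the optimum. Optimality thus supplies the regularity that the distribution may lack.

Earlier bounds for multi-unit pricing grow with the number $M$ of units. Balcan, Tuomas Sandholm, and Ellen Vitercik (2017) obtain a loss of about $\sqrt{M/n}$ for tariffs. Shaddin Dughmi et al. (2014) allow lotteries and obtain accuracy $\varepsilon$ from $M^{\mathrm{poly}(1/\varepsilon)}$ samples. For experimentation, Nikhil Devanur et al. (2017) obtain a polynomial rate when types have two parameters and their distribution satisfies a concavity condition. Our negative result shows that some restriction of this kind is needed.

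Section I describes the model. Section II presents the mechanism and bounds its loss. Section III shows that its rate cannot be improved. Section IV examines experimentation, and Section V concludes.

## I. Setup

A seller with constant marginal cost $c\in[0,1)$ faces $n\ge2$ buyers. A buyer who pays $t$ for quantity $q\in[0,1]$ has utility $v(q)-t$. His valuation $v$ is private. It belongs to the set $V$ of nondecreasing, concave, 1-Lipschitz functions with $v(0)=0$. Thus his inverse demand curve $v'$ can be any nonincreasing function with values in $[0,1]$. We give $V$ the supremum metric and take all maps to be measurable.

A *selling rule* assigns a quantity $q(v)$ and a payment $t(v)$ to each valuation, subject to incentive compatibility and individual rationality. By the Taxation Principle, it amounts to a tariff. For a distribution $F$ on $V$, let
$$\pi^*(F)=\sup E_F[\,t(v)-cq(v)\,],$$
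where the supremum is over selling rules. For a profile $\mathbf v$, let $\pi^*(\mathbf v)$ denote this value at its empirical distribution. When the profile is drawn independently from $F$, clearly $E\pi^*(\mathbf v)\ge\pi^*(F)$.

An *ex post mechanism* confronts each buyer with a selling rule that depends on the others' bids and on the seller's randomization. Incentives must therefore hold for every realization of the randomization, which rules out screening by lotteries. With independent draws from $F$, no such mechanism earns more than $\pi^*(F)$ per buyer in expectation. Its *loss* is the shortfall from this amount. Let $L_n$ be the infimum, over ex post mechanisms, of the supremum of the loss over $F$.

It is convenient to work with net valuations $w_i(q)=v_i(q)-cq$, and with the *markup schedule* $r(q)=T(q)-cq$ of a tariff $T$. Buyer $i$'s indirect utility is
$$u_i(r)=\max_q\,[w_i(q)-r(q)].$$
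Let $\mathcal R$ be the set of nonnegative 1-Lipschitz schedules with $r(0)=0$.

**LEMMA 1:** *For every finite profile $\mathbf v$, some schedule in $\mathcal R$ earns $\pi^*(\mathbf v)$ when ties are broken in the seller's favor.*

PROOF: Deleting offers with negative markups does not reduce profit. By compactness there is therefore an optimal assignment of quantities and markups $(q_i,r_i)\in[0,1]^2$. Put
$$r(q)=\min\{q,\ \min_j(r_j+|q-q_j|)\}.\tag{1}$$
Since $w_i$ is 1-Lipschitz, $w_i(q)-r(q)\le w_i(q_i)-r_i$ for all $q$. Also $r(q_i)\le r_i$. Hence $r(q_i)=r_i$, and $q_i$ remains optimal for buyer $i$. ∎

Fix a measurable selection of such a schedule, which exists by compactness, and call it the schedule *fitted* to the profile.

Below, $C$ and $b$ denote positive constants that may change from line to line. Constants in upper bounds are absolute, while those in lower bounds may depend on $c$. We prove the lower bounds for $c=0$. For other $c$, use the valuations $cq+(1-c)v(q)$, whose net valuations are $(1-c)v$.

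## II. The Discounted Tariff Mechanism

The fitted schedule itself may perform very badly. Let $c=0$, and consider the valuations
$$g_z(q)=\Phi(z)\min\{q/z,1\},\qquad \Phi(z)=z-z^2/2,\tag{2}$$
with $z$ uniform on $(0,1]$. Schedule (1) extracts the entire surplus from a sample of these buyers. It lies strictly above $\Phi$ at every unsampled positive quantity, so a new buyer almost surely buys nothing.

A small discount removes the problem. For $m\ge2$, let $\varepsilon_m$ be the largest power of $1/2$ not exceeding $m^{-1/2}(\log m)^{-1/4}$. The *discounted tariff* based on $m$ bids is
$$cq+(1-\varepsilon_m)\,\hat r(q),$$
where $\hat r$ is fitted to those bids. A buyer facing it receives a best quantity according to his own bid. Ties may be broken arbitrarily.

**PROPOSITION 1:** *Let $\rho_n=(\log n)^{3/4}/\sqrt n$.*

*(i) Pair the buyers, split each pair at random between two groups, and offer each group the discounted tariff based on the other. For every profile $\mathbf v\in V^n$, expected profit per buyer is at least $\pi^*(\mathbf v)-C\rho_n$.*

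*(ii) Offer each buyer the discounted tariff based on all other bids. For every $F$ on $V$, the loss is at most $C\rho_n$. The same holds if only the preceding buyers' bids are used.*

An unpaired buyer, or one for whom fewer than two bids are available, is not served. All three mechanisms are ex post mechanisms. The proof does not use concavity of the valuations.

### A. *The loss from fitting a tariff*

Fix a profile of $2m$ buyers and an integer $K\ge1$. Write
$$h_k=2^{-k},\qquad\delta_k=4^{-k},\qquad\varepsilon=h_K .$$
A *description scheme* assigns to each $r\in\mathcal R$ binary strings $s_0(r),\dots,s_K(r)$ with three properties:

- The string $s_0$ is empty, and each later string extends the preceding one.
- The strings used at each level $k$ form a prefix-free set.
- The string $s_k(r)$ determines approximations to all the numbers $u_i((1-h)r)$, $h\in[0,1]$, with error at most $\delta_k$.

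The *cost* of the scheme is $\Lambda=\sup_r\sum_k\delta_k|s_k(r)|$. Different schedules may thus spend their bits at different levels.

**LEMMA 2:** *Split $m$ pairs of buyers at random as in Proposition 1. Fit $\hat r$ to the first group and offer $(1-\varepsilon)\hat r$ to the second. If there is a description scheme of cost $\Lambda$, expected profit per buyer in the second group is at least*
$$\pi^*(\mathbf v)-C\left(K\varepsilon+\frac{\Lambda}{\varepsilon m}\right).$$

The statistical part of the proof is chaining with a quadratic offset, as in Tengyuan Liang et al. (2015). The link between profit and the utility gained from a discount also appears in Shuchi Chawla et al. (2019).

PROOF: Write $\pi^*=\pi^*(\mathbf v)$. For a function $f$ of the buyer, let $Pf$ be its average over all $2m$ buyers, and let $Pf+Zf$ be its average over the first group. Its average over the second group is then $Pf-Zf$.

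The variable $Zf$ is a sum over pairs $(i,i')$ of the independent terms $\pm(f(i)-f(i'))/2m$. Hence $EZf=0$, and $\cosh x\le e^{x^2/2}$ gives
$$E\exp\{2m\lambda(Zf-\lambda Pf^2)\}\le1\qquad\text{for all }\lambda>0.\tag{3}$$

*Step 1: Profit and indirect utility.* For $r\in\mathcal R$ and $0\le j\le K$, define
$$A_j(i)=\frac{u_i((1-h_j)r)-u_i(r)}{h_j}.$$
Since $u_i$ is convex, $A_j$ is nonincreasing in $j$. If $q$ is optimal under $r$ and $q'$ is optimal under $(1-h_j)r$, revealed preference gives
$$r(q)\le A_j\le r(q')\le1.\tag{4}$$
In particular, the schedule $(1-h_j)r$ earns at least $A_j-h_j$ from each buyer. It cannot beat the optimum, so $PA_j\le\pi^*+h_j$. Put
$$D(r)=\pi^*+\varepsilon-PA_K\ge0,\qquad B_j=A_j-A_K\ge0 .$$
Then
$$PB_j\le h_j+D(r).\tag{5}$$

*Step 2: Sensitivity to errors.* Let $\psi_k=\min_{k\le j\le K}(B_j+\delta_k/h_j)$. We claim that
$$\sum_{k=0}^K\frac{P\psi_k^2}{\delta_k}\le30K+\frac{22D(r)}{\varepsilon}.\tag{6}$$

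Fix a buyer. For each $k$, let $j$ be the smallest index in $[k,K]$ with $B_jh_j\le\delta_k$. It exists because $B_K=0$. Then $\psi_k^2/\delta_k\le4\delta_k/h_j^2$, and this bound equals 4 if $j=k$.

If $j>k$, then $\delta_k<B_{j-1}h_{j-1}$. For a given $j$, the numbers $\delta_k$ with this property sum to at most $\frac43B_{j-1}h_{j-1}$. Their total contribution is therefore at most $\frac{64}{3}B_{j-1}/h_{j-1}$. Thus
$$\sum_k\psi_k^2/\delta_k\le4(K+1)+22\sum_{j<K}B_j/h_j .$$
Averaging over buyers, and using (5) and $\sum_{j<K}1/h_j<1/\varepsilon$, proves (6).

*Step 3: A bound for all schedules at once.* The string $s_k(r)$ determines approximations $\tilde A_j$ with $|\tilde A_j-A_j|\le2\delta_k/h_j$. It therefore determines the function
$$a_k=\min_{k\le j\le K}(\tilde A_j+2\delta_k/h_j),\qquad\text{and}\qquad 0\le a_k-A_K\le4\psi_k .$$
The function $a_0$ does not depend on $r$, and $|a_K-A_K|\le4\varepsilon$.

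The increments $f_k=a_k-a_{k-1}$ satisfy $f_k^2\le16(\psi_k^2+\psi_{k-1}^2)$. With $\lambda_k=\varepsilon/(4000\delta_k)$, inequality (6) gives
$$\sum_{k=1}^K\lambda_kPf_k^2\le\frac{80\varepsilon}{4000}\left(30K+\frac{22D(r)}\varepsilon\right)\le K\varepsilon+\frac{D(r)}2 .$$
Define
$$Y_k=\sup_r\left\{Zf_k-\lambda_kPf_k^2-\frac{|s_k(r)|}{2m\lambda_k}\right\}.$$
The expression in braces depends on $r$ only through $s_k(r)$. By (3) and Kraft's inequality, $E\exp(2m\lambda_kY_k)\le\sum_se^{-|s|}\le1$, so $EY_k\le0$. Adding the increments gives
$$ZA_K\le D(r)/2+Y\qquad\text{for every }r\in\mathcal R,\tag{7}$$
where
$$Y=Za_0+\sum_kY_k+(K+4)\varepsilon+\frac{2000\Lambda}{\varepsilon m}.$$

*Step 4: The fitted schedule.* Evaluate $A_K$ and $D$ at $\hat r$. Let $f^*(i)$ be the profit from buyer $i$ under a schedule optimal for the whole profile. By (4) and the optimality of $\hat r$ for the first group,
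$$PA_K+ZA_K\ge\pi^*+Zf^* .$$
With (7), this gives $D\le2(\varepsilon+Y-Zf^*)$. Average profit in the second group is at least
$$PA_K-ZA_K-\varepsilon\ \ge\ \pi^*-\tfrac32D-Y .$$
Its expectation is at least $\pi^*-3\varepsilon-4EY$, which proves the lemma. ∎

### B. *Describing a tariff*

A uniform grid describes a Lipschitz schedule to precision $\delta$ in order $1/\delta$ bits. This gives a scheme whose cost is of order $K$. However, no single schedule needs that many bits at every precision.

**LEMMA 3:** *There is a description scheme with $\Lambda\le C\sqrt K$.*

PROOF: For a dyadic interval $I$, let $e(I)$ be the largest distance on $I$ between $r$ and its chord. Note that $e(I)\le|I|/2$.

At level $k\ge1$, start from $[0,1]$ and keep bisecting every interval with $e(I)>\delta_k/2$. Let $N_k$ be the number of bisections. Round $r$ at the resulting endpoints to the nearest multiple of $\delta_k$, and interpolate linearly. The resulting function $r_k$ is within $\delta_k$ of $r$, so it approximates all the required utilities. Set $r_0=0$.

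The bisection tree has a prefix-free description of $2N_k+1$ bits. Given $r_{k-1}$, each of the $N_k+2$ rounded values has at most ten possibilities. Level $k$ therefore adds at most $6N_k+9$ bits.

Only intervals of depth less than $2K$ are ever bisected. An interval $I$ is bisected only at levels with $\delta_k<2e(I)$. Summing geometric series, we obtain
$$\sum_k\delta_k|s_k(r)|\le C+C\sum_k\delta_kN_k\le C+C\sum_{\operatorname{depth}(I)<2K}e(I).\tag{8}$$

Let $\gamma(J)$ be the distance between $r$ and its chord at the midpoint of $J$. The Haar coefficient of $r'$ on $J$ has absolute value $2\gamma(J)/\sqrt{|J|}$. Put $\alpha_d^2=2^{d}\sum_{\operatorname{depth}(J)=d}\gamma(J)^2$. Bessel's inequality gives $\sum_d\alpha_d^2\le1$.

By successive midpoint interpolation, $e(I)$ is at most the sum over $l\ge0$ of the largest $\gamma(J)$ among subintervals $J$ lying $l$ levels below $I$. Bound each maximum by a Euclidean norm and apply the Cauchy–Schwarz inequality:
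$$\sum_{\operatorname{depth}(I)=d}e(I)\le\sum_{l\ge0}2^{d/2}\Big(\sum_{\operatorname{depth}(J)=d+l}\gamma(J)^2\Big)^{1/2}=\sum_{l\ge0}2^{-l/2}\alpha_{d+l}.$$
For each $l$, we have $\sum_{d<2K}\alpha_{d+l}\le\sqrt{2K}$. Substitution in (8) completes the proof. ∎

PROOF OF PROPOSITION 1: Take $\varepsilon=\varepsilon_m$, so that $K$ is of order $\log m$. Lemmas 2 and 3 bound the shortfall in either group by $C\rho_m$. Omitting an unpaired buyer costs $O(1/n)$. This proves (i).

Now draw all $2m$ valuations independently from $F$. The two groups are then independent samples, and $E\pi^*(\mathbf v)\ge\pi^*(F)$. Hence the discounted tariff based on $m$ draws earns at least $\pi^*(F)-C\rho_m$ in expectation from a new buyer. Taking $m=n-1$ proves the first claim in (ii), and averaging over $m<n$ proves the second. ∎

### C. *Arbitrary multi-unit valuations*

The restrictions on marginal values matter only for the power of the logarithm.

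**PROPOSITION 2:** *Suppose that quantities are $0,1,\dots,M$, and that valuations are arbitrary nondecreasing functions with values in $[0,1]$ and $v(0)=0$. Fit an optimal nondecreasing tariff with $cq\le T(q)\le1$ on the quantities with $cq\le1$, and use as discount the largest power of $1/2$ not exceeding $m^{-1/2}$. Then the conclusions of Proposition 1 hold with $\log n/\sqrt n$ in place of $\rho_n$. The constant does not depend on $M$.*

The proofs of this and the remaining propositions are in the Appendix.

## III. The Optimal Rate of Convergence

The factor $(\log n)^{3/4}$ in Proposition 1 cannot be removed.

**PROPOSITION 3:** *In the model of Section I, for all $n\ge2$,*
$$b\,\frac{(\log n)^{3/4}}{\sqrt n}\ \le\ L_n\ \le\ C\,\frac{(\log n)^{3/4}}{\sqrt n}.$$

The lower bound uses only buyers who have a constant marginal value up to a privately known quantity. Each such buyer is a point in a plane, and a tariff is a curve separating those who buy from those who do not. A seller who knew the points could bend the curve to exploit their fluctuations at every scale.

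The size of this gain is known from the theory of random matchings. Its lower bound is due to Peter Shor (1986), and its upper bound to Leighton and Shor (1989) and WanSoo Rhee and Michel Talagrand (1988). Proposition 1 shows that arbitrary demand curves are no harder than these two-parameter ones, up to a constant factor.

## IV. Experimentation

An *experimentation policy* approaches buyers in sequence. It offers each a lower semicontinuous tariff $T:[0,1]\to[0,\infty]$ with $T(0)=0$. The tariff may depend on all previous observations and on a randomization. The buyer purchases his largest optimal quantity, which the seller observes exactly.

We also allow a survey. Fix $A\ge0$. The seller may ask each buyer any question about his valuation that has at most $n^A$ possible answers. She receives a truthful answer, which she can use in dealing with later buyers. For example, she may ask for his values of a fixed number of quantities, each to precision $1/n$. Pure experimentation is the case $A=0$.

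**PROPOSITION 4:** *For every $A\ge0$ there is a constant $C_A$, which may also depend on $c$, with the following property. For every $n\ge2$ and every experimentation policy with such a survey, there is a distribution on $V$ under which the loss is at least*
$$\exp\big(-C_A\sqrt{\log n}\,\big).$$

For large $n$, this loss exceeds $n^{-\alpha}$ for any fixed $\alpha>0$. The sequential mechanism in Proposition 1 attains the optimal rate, so the failure is not due to timing. It is due to how little each purchase reveals.

The proof constructs a market with two kinds of buyers. Most have the valuations (2), and the tariff $\Phi$ extracts their whole surplus. The rest are bargain hunters, each of whom buys if he finds a small rebate at any of his $k$ favorite quantities. Rebates leave rents to the ordinary buyers, and the market is calibrated so that the seller would like to grant them on half of the candidate quantities.

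One hidden half reaches every bargain hunter. It can be detected only from the joint distribution of all $k$ favorites, while a purchase is determined by a single linear piece of the buyer's valuation. A bid reveals all the favorites at once.

The hidden half is a planted parity, of the kind studied by Vitaly Feldman et al. (2018). For the difficulty of learning parities from short messages, see Jacob Steinhardt et al. (2016). The work here lies in embedding the parity in downward-sloping demand curves so that it affects the optimum over all tariffs.

## V. Conclusion

With bids, a seller can learn an entire tariff almost as quickly as a single price, without single crossing or a parametric model. With purchase data alone, she cannot guarantee any polynomial rate. The advantage of bidding identified by Segal (2003) is thus much larger in the worst case when buyers demand several units.

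These results concern information and not computation. Finding an optimal tariff for general nondecreasing valuations is strongly NP-hard, though it admits an approximation scheme (Chawla et al. (2021)). The separation is also asymptotic, and no attempt has been made to obtain useful constants. The exact rate for experimentation remains open, as does the effect of costs that are not separable across buyers.

## Appendix: Proofs of Propositions 2, 3, and 4

**PROOF OF PROPOSITION 2:** Quantities with $cq>1$ can be discarded. Given an optimal assignment $(q_i,t_i)$ with nonnegative markups, include the offer $(0,0)$ and set
$$T(q)=\min\{1,\ \min_{i:\,q_i\ge q}t_i\}.$$
This is an optimal tariff of the stated form. Let $\mathcal R$ now consist of the markup schedules of all tariffs of this form with $T(0)=0$. They take values in $[0,1]$, so the proof of Lemma 2 applies unchanged. It suffices to find a scheme with $\Lambda\le C\log m$.

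Partition the quantities into at most $1+4m/\delta_K$ consecutive blocks, on each of which every buyer's valuation varies by at most $\delta_K/2$. Each tariff $(1-h)T(q)+hcq$ is nondecreasing. Restricting buyers to the first quantity in each block therefore changes their utilities by at most $\delta_K/2$.

Arrange the blocks in a balanced binary tree, whose depth is $O(\log m)$. At level $k$, split every interval of blocks across which $T$ rises by more than $\delta_k/4$. On each final interval, record the first value of $T$, rounded to the nearest multiple of $\delta_k/2$. This approximates $T$ within $\delta_k/2$. If there are $N_k$ splits, it takes $O(N_k+1)$ bits given the preceding level.

The rises of $T$ across the intervals of any one depth sum to at most one. As in (8), it follows that $\sum_k\delta_kN_k\le C\log m$, and hence $\Lambda\le C\log m$. The proof of Proposition 1 now applies. ∎

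**PROOF OF PROPOSITION 3:** Only the lower bound remains. Call a subset of a square an *upper set* if it is closed under increasing either coordinate within the square. We use Shor's (1986) lower bound for up-right matching, in the equivalent form given by Hall's theorem:

*If $X_1,\dots,X_m$ are independent and uniform on a square, and $\sigma_1,\dots,\sigma_m$ are independent fair signs, then for large $m$,*
$$R_m\equiv E\max_{U\text{ upper}}\sum_i\sigma_i1_U(X_i)\ \ge\ b\sqrt m\,(\log m)^{3/4}.\tag{A1}$$

We also use symmetrization, the contraction principle, and Dudley's entropy bound; see Michel Ledoux and Talagrand (1991).

*Step 1: A family of equally profitable tariffs.* Let $F$ be the distribution of $v(q)=y\min\{q/d,1\}$. Here $d$ is uniform on $[1/2,1]$, and $y\in[1/4,1/2]$ is independent of $d$, with $\Pr\{y\ge p\}=1/(4p)$ on that interval.

For fixed $d$ this is a one-dimensional screening problem, in which a posted price is optimal (Roger Myerson (1981)). Hence $\pi^*(F)=1/4$. For a sample of size $N$, write $G_N=N\,(E\pi^*(\mathbf v)-1/4)$. No ex post mechanism earns more than $1/4$ per buyer under $F$, so Proposition 1(i) implies
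$$G_N\le C\sqrt N\,(\log(N+1))^{3/4}.\tag{A2}$$

Consider tariffs $T:[1/2,1]\to[1/4,1/2]$ with slopes in $[0,1/4]$, and offer no other positive quantities. Such a tariff is nondecreasing, and $T(q)/q$ is nonincreasing. A buyer therefore optimally purchases $d$ if $y\ge T(d)$, and nothing otherwise. The resulting profit
$$f_T(d,y)=T(d)\,1\{y\ge T(d)\}$$
has mean $1/4$ for every such $T$.

*Step 2: The gain from knowing the sample.* In the coordinates $(y,\,y-d/4)$, let $\mu$ be uniform on the square $[0.30,0.32]\times[0.11,0.13]$. The density of $F$ is bounded below on this square. Hence $F=\alpha\mu+(1-\alpha)\mu'$ for some distribution $\mu'$ and constant $\alpha\in(0,1)$.

Among $N$ draws, let $X_1,\dots,X_m$ be those coming from $\mu$. Choose an upper set $U$ maximizing $\sum_i(1_U(X_i)-\mu(U))$. We may take $U$ to be generated by the sample points that it contains. Let $\Delta_m$ be the expected maximum given $m$.

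We claim that $R_m\le2\Delta_m+\sqrt m$. Centering the sum in (A1) costs at most $E|\sum\sigma_i|\le\sqrt m$. The positively signed points then contribute at most $\Delta_m$, since $\Delta_m$ is nondecreasing by Jensen's inequality. So do the negatively signed points, by taking complements and reflecting the square.

The tariff
$$T(q)=\min\Big\{\tfrac12,\ \min_{i:\,X_i\in U}\big(y_i+\tfrac14(q-d_i)^+\big)\Big\}$$
belongs to the family in Step 1. Within the square it sells exactly to $U$, and there
$$f_T=0.3\cdot1_U+(y-0.3)1_U-(y-T(d))^+ .$$
Sum each term over $X_1,\dots,X_m$ and center it under $\mu$. The first has expectation $0.3\Delta_m$. By symmetrization and contraction, the second has expectation at least $-0.04R_m$. The third contributes $O(\sqrt m)$ by Dudley's bound, since the Lipschitz tariffs have $\eta$-covers of size $e^{O(1/\eta)}$ in the supremum norm. The total is at least $0.11R_m-O(\sqrt m)$.

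Given $m$, the other $N-m$ draws are independent of $T$. The expected total profit on all $N$ draws, less $N/4$, is thus
$$E\sum_{i\le m}\big(f_T(X_i)-E_\mu f_T\big)+E\big[(m-\alpha N)(E_\mu f_T-E_{\mu'}f_T)\big].$$
The last term is $O(\sqrt N)$. By (A1), for large $N$,
$$G_N\ge b\sqrt N\,(\log N)^{3/4}.\tag{A3}$$

*Step 3: An unknown distribution.* We finish with a resampling argument of the type used by Shai Shalev-Shwartz et al. (2010). Draw $N$ valuations from $F$, and let their empirical distribution be the true distribution. Its expected optimal profit is $1/4+G_N/N$. Each buyer draws a uniform index from $\{1,\dots,N\}$.

Fix a buyer, and condition on the seller's randomization and on the other buyers' indices. Suppose that these take $l<n$ distinct values. The rule he faces depends only on the corresponding $l$ valuations. Its total expected profit on those valuations is at most $l/4+G_l$. Each remaining valuation is an independent draw from $F$, and yields at most $1/4$ in expectation. Hence
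$$L_n\ge\frac{G_N-\max_{l<n}G_l}{N}.$$
Taking $N$ to be a sufficiently large constant multiple of $n$, and using (A2) and (A3), proves the result. ∎

**PROOF OF PROPOSITION 4:** Let $k$ be a large integer, and put
$$N=4^k,\qquad\tau=N^{-2},\qquad\delta=N^{-6},\qquad\beta=2^{k+2}N\delta^2/k .$$
The candidate quantities are $q_a=\frac12+a\tau$ for $a=1,\dots,N$.

*Step 1: The buyers.* Ordinary buyers have mass one and valuations (2). Their total surplus is $\int_0^1\Phi=1/3$. Define
$$\ell(q,z)=\Phi(q)-g_z(q)=\begin{cases}\Phi(q)-\Phi(z),&z\le q,\\ q(z-q)/2,&z\ge q.\end{cases}$$
An offer $(q,p)$ with *rebate* $D=\Phi(q)-p$ gives buyer $z$ utility $D-\ell(q,z)$. We have $0\le\ell(q,z)\le|q-z|$, and
$$\ell(q,z')\le\ell(q,z)+\ell(z,z').\tag{A4}$$
Indeed, if $z<q<z'$, the right side exceeds the left by $(q-z)(1-z'/2)$. The other orderings follow directly from the definition.

Near $q=1/2$, the function $\ell(q,\cdot)$ has slopes close to $-1/2$ and $1/4$ on the two sides of $q$. Thus, for $|q-1/2|\le2/N$,
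$$\int_0^1(\delta-\ell(q,z))^+dz=3\delta^2\,(1+O(1/N)),\tag{A5}$$
and the integrand vanishes when $|z-q|>5\delta$. The choice of $\beta$ makes $3\delta^2N=\frac38\beta\,k2^{1-k}$.

Bargain hunters have mass $\beta$ and are indexed by $x=(a_1,\dots,a_k)\in\{1,\dots,N\}^k$. The valuation $v_x$ interpolates linearly between the origin and the points $(q_{a_j},\Phi(q_{a_j})-\delta)$, and is constant after the last of them. It belongs to $V$ and satisfies $v_x\le\Phi$.

Let $d$ be the distance from $q$ to the nearest favorite quantity $q_{a_j}$. Then
$$\Phi(q)-v_x(q)\ge\delta+\tau d/4\qquad\text{for }q\ge\tau.\tag{A6}$$
To check this, note that the left side equals:

- $\delta+d\,(q/2-\delta/q')$ before the first favorite $q'$;
- $\delta+(q-q')(q''-q)/2$ between consecutive favorites $q'<q''$;
- $\delta+\Phi(q)-\Phi(q')\ge\delta+d/5$ after the last favorite $q'$.

Under $F_0$, the index $x$ is uniform. For a sign vector $\sigma\in\{-1,1\}^N$ with zero sum, let $F_\sigma$ give $x$ the density
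$$1-\chi_\sigma(x),\qquad\chi_\sigma(x)=\prod_{j=1}^k\sigma_{a_j},$$
relative to the uniform distribution. In both cases all masses are divided by $1+\beta$.

*Step 2: The optimum under $F_0$.* We show that
$$(1+\beta)\pi^*(F_0)\le\tfrac13+\tfrac38\beta\left[1-2^{-k}-k2^{-k}+O(1/N)\right].\tag{A7}$$
It is enough to consider selling rules whose unnormalized profit is at least $1/3$. An ordinary buyer pays at most $\Phi(z)$ less his utility, and the hunters together pay at most $\beta$. The ordinary buyers' total utility is therefore at most $\beta$.

An offer with rebate $D>0$ gives them total utility at least $\frac12\min\{D,1/2\}^2$. So every rebate is at most $\sqrt{2\beta}\le N^{-5}$. By (A6), a hunter who buys $q\ge\tau$ receives a rebate of at least $\delta$, and buys within $\tau/4$ of one of his favorites.

Let $S$ be the set of indices $a$ for which some offer within $\tau/4$ of $q_a$ has a rebate of at least $\delta$. Put $s=|S|/N$. The hunters pay at most
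$$\beta\tau+\beta\left(\tfrac38+O(1/N)\right)\left(1-(1-s)^k\right).$$
By (A5), the ordinary buyers keep at least $3\delta^2Ns\,(1-O(1/N))$, because the relevant intervals are disjoint. Unnormalized profit is thus at most
$$\tfrac13+\tfrac38\beta\left[1-(1-s)^k-k2^{1-k}s+O(1/N)\right].$$
The function $1-(1-s)^k-k2^{1-k}s$ is maximized at $s=1/2$, which gives (A7).

*Step 3: The optimum under $F_\sigma$.* Offer the tariff $\Phi-u$, where
$$u(z)=\max_{a:\,\sigma_a=-1}(\delta-\ell(q_a,z))^+ .$$
By (A4), $u(q)-\ell(q,z)\le u(z)$ for all $q$. Ordinary buyer $z$ therefore optimally buys $z$ and pays $\Phi(z)-u(z)$.

Every hunter in the support of $F_\sigma$ has a favorite $q_a$ with $\sigma_a=-1$, and buying it gives him zero utility. No purchase gives him more, by (A6) and because $u\le\delta$ everywhere and $u=0$ below $\tau$. So he can be assigned that purchase. Using (A5),
$$(1+\beta)\pi^*(F_\sigma)\ge\tfrac13+\tfrac38\beta\left[1-k2^{-k}-O(1/N)\right].$$
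Comparing with (A7), for large $k$ we obtain
$$\pi^*(F_\sigma)-\pi^*(F_0)\ge\beta2^{-k}/4=N^{-11}/k\ge2^{-23k}.\tag{A8}$$

*Step 4: What one buyer reveals.* The valuations $v_x$ have at most $(N+2)^2$ distinct linear pieces in all. Under any tariff, a hunter's purchase is the largest utility maximizer on one of these pieces. His purchase and survey answer therefore partition the indices $x$ into at most $B=(N+2)^2n^A$ cells.

Draw $\sigma$ and $\sigma'$ independently and uniformly among sign vectors with zero sum. Take inner products under the uniform distribution of $x$, so that $\langle\chi_\sigma,\chi_{\sigma'}\rangle=(\sigma\cdot\sigma'/N)^k$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\Pr\{|\sigma\cdot\sigma'|\ge Nt\}\le2e^{-Nt^2/4}.$$
Hence, for large $k$,
$$E\langle\chi_\sigma,\chi_{\sigma'}\rangle^2\le2\,k!\,(4/N)^k\le2^{-k^2}.$$

The left side is the squared Hilbert–Schmidt norm of the operator $E[\chi_\sigma\otimes\chi_\sigma]$, which bounds its squared operator norm. So $E\langle f,\chi_\sigma\rangle^2\le2^{-k^2/2}\|f\|^2$ for every $f$. For any partition into at most $B$ cells $J$, it follows that
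$$E_\sigma\sum_J|\langle1_J,\chi_\sigma\rangle|\le2^{-k^2/4}\sum_J\|1_J\|\le2^{-k^2/4}\sqrt B.\tag{A9}$$
The ordinary buyers are the same under $F_0$ and $F_\sigma$. Thus, after any fixed history, (A9) bounds the average total variation distance between the two laws of the next observation.

*Step 5: The loss.* Couple the policy's runs under $F_0$ and $F_\sigma$ until their observations first differ. The probability that they ever differ is at most the sum of the one-step distances, averaged over histories generated under $F_0$. The law of those histories does not depend on $\sigma$. Averaged over $\sigma$, this probability is therefore at most $n2^{-k^2/4}\sqrt B$.

Profit per buyer is bounded, and under $F_0$ its expectation is at most $\pi^*(F_0)$. By (A8), there is some $\sigma$ for which the loss under $F_\sigma$ is at least
$$2^{-23k}-C\,n^{1+A/2}\,(4^k+2)\,2^{-k^2/4}.$$
Take $k=\lceil C'_A\sqrt{\log n}\,\rceil$, with $C'_A$ sufficiently large. This expression is then at least $2^{-23k-1}$, which proves the proposition. ∎

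## References

[1] Balcan, Maria-Florina; Blum, Avrim; Hartline, Jason D. and Mansour, Yishay. "Reducing Mechanism Design to Algorithm Design via Machine Learning." *Journal of Computer and System Sciences*, 2008, *74*(8).

[2] Balcan, Maria-Florina; Sandholm, Tuomas and Vitercik, Ellen. "Generalization Guarantees for Multi-item Profit Maximization: Pricing, Auctions, and Randomized Mechanisms." arXiv:1705.00243, 2017.

[3] Chawla, Shuchi; Rezvan, Rojin; Teng, Yifeng and Tzamos, Christos. "Pricing Ordered Items." arXiv:2106.04704, 2021.

[4] Chawla, Shuchi; Teng, Yifeng and Tzamos, Christos. "Buy-Many Mechanisms Are Not Much Better than Item Pricing." arXiv:1902.10315, 2019.

[5] Devanur, Nikhil R.; Haghpanah, Nima and Psomas, Christos-Alexandros. "Optimal Multi-Unit Mechanisms with Private Demands." arXiv:1704.05027, 2017.

[6] Dughmi, Shaddin; Han, Li and Nisan, Noam. "Sampling and Representation Complexity of Revenue Maximization." arXiv:1402.4535, 2014.

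[7] Feldman, Vitaly; Perkins, Will and Vempala, Santosh. "On the Complexity of Random Satisfiability Problems with Planted Solutions." *SIAM Journal on Computing*, 2018, *47*(4).

[8] Goldberg, Andrew V.; Hartline, Jason D. and Wright, Andrew. "Competitive Auctions and Digital Goods." *ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[9] Hoeffding, Wassily. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, 1963, *58*(301).

[10] Kleinberg, Robert and Leighton, Tom. "The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions." *IEEE Symposium on Foundations of Computer Science*, 2003.

[11] Ledoux, Michel and Talagrand, Michel. *Probability in Banach Spaces.* Berlin: Springer, 1991.

[12] Leighton, Tom and Shor, Peter. "Tight Bounds for Minimax Grid Matching with Applications to the Average Case Analysis of Algorithms." *Combinatorica*, 1989, *9*(2).

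[13] Liang, Tengyuan; Rakhlin, Alexander and Sridharan, Karthik. "Learning with Square Loss: Localization through Offset Rademacher Complexity." *Conference on Learning Theory*, 2015.

[14] Madarász, Kristóf and Prat, Andrea. "Sellers with Misspecified Models." *Review of Economic Studies*, 2017, *84*(2).

[15] Myerson, Roger B. "Optimal Auction Design." *Mathematics of Operations Research*, 1981, *6*(1).

[16] Rhee, WanSoo T. and Talagrand, Michel. "Exact Bounds for the Stochastic Upward Matching Problem." *Transactions of the American Mathematical Society*, 1988, *307*(1).

[17] Segal, Ilya. "Optimal Pricing Mechanisms with Unknown Demand." *American Economic Review*, 2003, *93*(3).

[18] Shalev-Shwartz, Shai; Shamir, Ohad; Srebro, Nathan and Sridharan, Karthik. "Learnability, Stability and Uniform Convergence." *Journal of Machine Learning Research*, 2010, *11*.

[19] Shor, Peter W. "The Average-Case Analysis of Some On-Line Algorithms for Bin Packing." *Combinatorica*, 1986, *6*(2).

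[20] Steinhardt, Jacob; Valiant, Gregory and Wager, Stefan. "Memory, Communication, and Statistical Queries." *Conference on Learning Theory*, 2016.
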